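# A short proof of the variance formula for orthogonal Monte Carlo on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about the error made when an integral over the unit sphere is replaced by an average over a uniformly random orthonormal basis. That estimator, known as *UnifOrtho*, is a standard way to evaluate the sliced Wasserstein distance in high dimension. Petrovic, Bardenet and Desolneux (2026) expressed its variance as an alternating series in the spherical harmonic energies of the integrand, by quoting the eigenvalues of the Funk transform. We give a direct proof of their formula. To each degree we attach one harmonic polynomial, whose restriction to an axis gives the energy in that degree, and whose restriction to the orthogonal hyperplane gives the contribution of that degree to the covariance between two nodes. Iterating Laplace's equation relates the two. The argument needs no integral transform, orthogonal polynomials or representation theory, and it covers all square-integrable integrands in all dimensions $d\geq 2$.

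## 1 Introduction

Dependence between the nodes of a Monte Carlo quadrature can lower its variance, and it can also raise it. On the sphere $\mathbb S^{d-1}\subset\mathbb R^d$, a cheap way to spread nodes apart is to make them orthogonal. Rowland et al. (2019) did so with their *UnifOrtho* estimator of the sliced Wasserstein distance, which is defined by averaging a one-dimensional transport cost over all directions.

Petrovic et al. (2026, Proposition 4) determined when orthogonality helps. Their exact formula shows that, relative to independent sampling, the harmonics of degree $2,6,10,\dots$ in the integrand decrease the variance, those of degree $4,8,12,\dots$ increase it, and those of odd degree make no difference. Their proof is brief because the signs and the weights are imported from a theorem on the Funk transform. A more recent derivation by Clément and Steinerberger (2026) imports them from the Funk–Hecke formula and Gegenbauer polynomials.

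Our contribution is a proof that computes these signs and weights in a few lines. The sign is the minus sign in Laplace's equation, written as $\Delta_z H=-\partial_t^2H$ on $\mathbb R\times\mathbb R^{d-1}$. The weight is the ratio of the constants obtained by differentiating $t^{2\ell}$ and $\lVert z\rVert^{2\ell}$ down to degree zero.

Section 2 fixes notation and reviews earlier derivations. Section 3 states and proves the formula, and Section 4 compares the proof with the existing ones. The appendix recalls why spherical harmonics form a basis, which is the only fact about them that we use.

## 2 Orthogonal Monte Carlo

Throughout, $d\geq2$, functions are real-valued, and $\mathrm dx$ is the uniform probability measure on $\mathbb S^{d-1}$.

### 2.1 The *UnifOrtho* estimator

Let $U=(X_1|\dots|X_d)$ be Haar-distributed on the orthogonal group $O(d)$, so that $QU$ and $UQ$ have the same law as $U$ for every fixed $Q\in O(d)$. By left invariance, each column $X_i$ is uniform on the sphere. By right invariance under permutation matrices, each pair $(X_i,X_j)$ with $i\neq j$ has the law of $(X_1,X_2)$. For $f\in L^2(\mathbb S^{d-1})$, the average of $f$ over the columns is thus an unbiased estimator of $\int f\,\mathrm dx$, and

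$$
\operatorname{Var}\Big(\frac1d\sum_{i=1}^d f(X_i)\Big)=\frac1d\operatorname{Var}(f(X_1))+\frac{d-1}{d}\operatorname{Cov}\big(f(X_1),f(X_2)\big). \tag{1}
$$

With $kd$ nodes, *UnifOrtho* averages $k$ independent copies of this estimator, which divides the variance by $k$.

### 2.2 Spherical harmonics

Let $\mathcal H_n$ be the space of polynomials on $\mathbb R^d$ that are harmonic and homogeneous of degree $n$. Restricted to the sphere, the spaces $\mathcal H_n$, $n\ge0$, are mutually orthogonal and span a dense subspace of $L^2(\mathbb S^{d-1})$; see Appendix A.

Given an orthonormal basis $(\mathsf Y^n_k)_k$ of $\mathcal H_n$ and $f\in L^2(\mathbb S^{d-1})$, write

$$
\hat f(n,k)=\int f\,\mathsf Y_k^n\,\mathrm dx,\qquad f_n=\sum_k\hat f(n,k)\,\mathsf Y_k^n,\qquad \mu_n(f)=\sum_k\hat f(n,k)^2=\int f f_n\,\mathrm dx .
$$

Then $f=\sum_n f_n$ in $L^2$, the constant $f_0$ is the mean of $f$, and $\sum_n\mu_n(f)=\int f^2\,\mathrm dx<\infty$. We regard each $f_n$ as a polynomial on the whole of $\mathbb R^d$.

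### 2.3 Existing derivations of the variance

In view of (1), the problem is to compute one covariance.

**The Funk transform.** Petrovic et al. (2026) use that, given $X_1$, the vector $X_2$ is uniform on the equator orthogonal to $X_1$. The covariance then becomes a quadratic form in the Funk transform, the operator that averages a function over equators. They take the eigenfunctions and eigenvalues of this operator from Rubin (2024, Theorem 3.4 and Example 3.12), who works in a more general setting with bispherical coordinates and Jacobi polynomials. Goldstein et al. (2017) had earlier used the spectrum of the same operator to bound the variance in (1).

**General rotated configurations.** Clément and Steinerberger (2026, Section 3.1) treat a random rotation of any finite set of nodes, for $f\in L^2$. They invoke the Funk–Hecke formula to express each covariance through Gegenbauer polynomials. For an orthonormal basis, it remains to insert the values of these polynomials at $0$ and $1$. Related spectral formulas appear in Pilleboue et al. (2015), and are derived from Schur's lemma by Kazhdan et al. (2015).

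**The Legendre harmonic.** The most elementary way we know to make these derivations self-contained is through the Legendre harmonic (Müller, 1966; Atkinson and Han, 2012, Chapter 2). One describes all homogeneous polynomials that are invariant under the orthogonal maps fixing a pole, and solves a recursion on their coefficients to find that only one of them, up to scale, is harmonic. Averaging over those maps and using this uniqueness shows that every spherical harmonic is an eigenfunction of the Funk transform. The eigenvalue is the value of the normalized Legendre harmonic on the equator.

## 3 A direct computation of the variance

The following statement is Proposition 4 of Petrovic et al. (2026), with continuity of $f$ relaxed to square integrability.

**Proposition 1.** *Let $d\geq2$, and for $\ell\geq0$ set*

$$
\alpha_\ell=\frac{2\ell+1}{2\ell+d-1},\qquad 
\lambda_{2\ell}=\frac{\Gamma(\frac{d-1}2)\,\Gamma(\frac{2\ell+1}2)}{\sqrt\pi\,\Gamma(\frac{2\ell+d-1}2)} .
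$$

*If $X_1,\dots,X_d$ are the columns of a Haar-distributed orthogonal matrix, then for every $f\in L^2(\mathbb S^{d-1})$,*

$$
\operatorname{Var}\Big(\frac1d\sum_{i=1}^d f(X_i)\Big)
=\frac1d\operatorname{Var}(f(X_1))-\frac{d-1}d\sum_{\ell=1}^{\infty}(-1)^{\ell-1}\lambda_{2\ell}\,\mu_{2\ell}(f), \tag{2}
$$

*and equivalently*

$$
\operatorname{Var}\Big(\frac1d\sum_{i=1}^d f(X_i)\Big)
=\frac1d\operatorname{Var}(f(X_1))-\frac{d-1}d\sum_{\ell=1}^{\infty}\lambda_{4\ell-2}\big(\mu_{4\ell-2}(f)-\alpha_{2\ell-1}\,\mu_{4\ell}(f)\big). \tag{3}
$$

*Both series converge absolutely.*

Since $\Gamma(s+1)=s\Gamma(s)$ and $\Gamma(1/2)=\sqrt\pi$, the weights can also be written

$$
\lambda_{2\ell}=\prod_{j=1}^{\ell}\frac{2j-1}{2j+d-3}=\alpha_0\alpha_1\cdots\alpha_{\ell-1}\in(0,1]. \tag{4}
$$

**Proof.** Put $c_n=\mathbb E[f(X_1)f_n(X_2)]$. As $X_2$ is uniform, $\sum_{n\ge1}f_n(X_2)$ converges in mean square to $f(X_2)-\mathbb E f(X_2)$. By the Cauchy–Schwarz inequality,

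$$
\operatorname{Cov}\big(f(X_1),f(X_2)\big)=\sum_{n\geq1}c_n. \tag{5}
$$

Fix $n\geq1$, and define

$$
H(x)=\mathbb E\big[f(X_1)\,f_n(Ux)\big],\qquad x=(t,z)\in\mathbb R\times\mathbb R^{d-1}.
$$

The Laplacian commutes with orthogonal maps, so the polynomial $x\mapsto f_n(Ux)$ lies in $\mathcal H_n$. Its coefficients are bounded functions of $U$, and taking the expectation coefficient by coefficient gives $H\in\mathcal H_n$. Moreover,

$$
H(t,0)=\mu_n(f)\,t^n,\qquad H(0,z)=c_n\lVert z\rVert^n. \tag{6}
$$

By homogeneity, it suffices to check this for $t=1$ and $\lVert z\rVert=1$. The first identity then reads $\mathbb E[f(X_1)f_n(X_1)]=\mu_n(f)$, which holds because $X_1$ is uniform. For the second, choose $Q\in O(d)$ with first two columns $(1,0)$ and $v=(0,z)$. Then $X_1$ and $Uv$ are the first two columns of $UQ$, so $(X_1,Uv)$ has the law of $(X_1,X_2)$.

If $n$ is odd, then $H$ is an odd function, while $c_n\lVert z\rVert^n$ is even. Hence $c_n=0$.

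If $n=2\ell$, write Laplace's equation as $\Delta_zH=-\partial_t^2H$. The operators $\Delta_z$ and $\partial_t^2$ commute, so

$$
\Delta_z^\ell H=(-1)^\ell\,\partial_t^{2\ell}H. \tag{7}
$$

At the origin, the left-hand side depends only on $H(0,\cdot)$ and the right-hand side only on $H(\cdot,0)$, and both restrictions are given by (6). For $j\geq 1$,

$$
\Delta_z\lVert z\rVert^{2j}=2j(2j+d-3)\lVert z\rVert^{2j-2},\qquad \partial_t^2\,t^{2j}=2j(2j-1)\,t^{2j-2}.
$$

Therefore (7), evaluated at the origin, is

$$
c_{2\ell}\prod_{j=1}^\ell 2j(2j+d-3)=(-1)^\ell\,\mu_{2\ell}(f)\prod_{j=1}^\ell 2j(2j-1).
$$

By (4), this says that $c_{2\ell}=(-1)^\ell\lambda_{2\ell}\,\mu_{2\ell}(f)$. Substituting into (5) and (1) proves (2).

The series converges absolutely, because $\lambda_{2\ell}\le1$ and $\sum_n\mu_n(f)<\infty$. Grouping its terms in consecutive pairs and using $\lambda_{4\ell}=\alpha_{2\ell-1}\lambda_{4\ell-2}$, which follows from (4), proves (3). $\square$

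We add three remarks. First, the factors $2j+d-3$ are positive for all $d\geq2$, so the circle needs no separate treatment. By contrast, Rubin (2024) assumes $d\geq3$, and the usual normalization of Gegenbauer polynomials degenerates at $d=2$.

Second, the recursion behind (3) is $\lambda_{2\ell}=\alpha_{\ell-1}\lambda_{2\ell-2}$. It is printed with $\alpha_\ell$ in the proof of Petrovic et al. (2026), a slip that does not affect their statement.

Third, the constants can be checked on $f(x)=x_1^2$. This function only has components of degrees $0$ and $2$, and $\lambda_2=1/(d-1)$, so (2) predicts zero variance. Indeed, $\sum_i f(X_i)$ is the squared norm of the first row of $U$, which equals $1$.

## 4 Discussion

The proof uses the invariance of the Haar measure and the expansion of $f$ in spherical harmonics, both of which are part of the setting of the proposition. Its only computation is the Laplacian of a power of the norm. Compared with Petrovic et al. (2026), it dispenses with the conditional law of $X_2$ given $X_1$, the Funk transform, and the theorem that diagonalizes it. Compared with Clément and Steinerberger (2026), it dispenses with the Funk–Hecke formula and with Gegenbauer polynomials. It also needs no separate argument that different degrees are uncorrelated at different nodes, because the factor $f(X_1)$ is never expanded.

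The ingredients are classical. Averaging a harmonic polynomial over rotations to obtain an axially symmetric one is the standard device behind the Funk–Hecke formula. Our $H$ is in fact a multiple of the Legendre harmonic, and (7) is the recursion on its coefficients collapsed into one step. Extracting the radial part of a polynomial with a power of the Laplacian is the idea behind Pizzetti's formula; see De Bie and Sommen (2007, Section 4).

The saving over the textbook route of Section 2.3 comes from building $H$ out of the covariance itself. The two numbers to be compared are then values of one polynomial, and (7) compares them directly. We never have to describe the invariant polynomials, prove a uniqueness statement, or show that anything is an eigenfunction.

This shortcut relies on the nodes being orthogonal. For nodes at other angles, as in the spherical designs of Clément and Steinerberger (2026), one needs $H$ away from the axis and the hyperplane, and Gegenbauer polynomials remain the natural tool.

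## Appendix A: The spherical harmonic expansion

Every derivation of Proposition 1 starts from the decomposition of $L^2(\mathbb S^{d-1})$ stated in Section 2.2. We recall its standard proof (Stein and Weiss, 1971, Chapter IV, Section 2), which uses none of the tools we set out to avoid.

For $P\in\mathcal H_m$ and $R\in\mathcal H_n$, the outward normal derivatives on the sphere are $mP$ and $nR$. Green's identity on the unit ball gives $(m-n)\int PR\,\mathrm dx=0$, which proves orthogonality.

Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$. Give it the inner product for which the monomials $x^a$ are orthogonal, with squared norms $a_1!\cdots a_d!$. Multiplication by $x_i$ is then adjoint to $\partial_i$, so multiplication by $\lVert x\rVert^2$ is adjoint to $\Delta$. Hence $\mathcal P_n=\mathcal H_n\oplus\lVert x\rVert^2\mathcal P_{n-2}$ for $n\geq2$, while $\mathcal P_n=\mathcal H_n$ for $n\le1$. By induction, every polynomial agrees on the sphere with a finite sum of elements of the spaces $\mathcal H_n$. Polynomials are dense in $L^2(\mathbb S^{d-1})$ by the Stone–Weierstrass theorem, which proves density.
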